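# Instance-Optimal Deterministic Integration of Univariate Functions of Smoothness $s>1$ Is Possible Exactly When $s$ Is an Integer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baran, Demaine and Katz showed that deterministically integrating a univariate Lipschitz function to within $\epsilon$ can take logarithmically more samples than DOPT, the cost of the best deterministic algorithm tailored to the instance. We study this overhead for functions of any fixed smoothness $s$ with a known Hölder constant, and show that the logarithm occurs only at $s=1$. For every integer $s=r\ge2$, we give a deterministic algorithm that uses $O(\mathrm{DOPT})$ samples on every instance. For the same classes, we give a randomized algorithm that uses $O(\mathrm{ROPT}^{(2r+2)/(2r+1)})$ samples, where ROPT is the randomized analogue of DOPT, and we prove a matching lower bound. For every non-integer $s>1$, with fractional part $\alpha$, we construct instances with $\mathrm{DOPT}=O(1)$ that force deterministic algorithms to use $\Omega(\epsilon^{-(1-\alpha)/s})$ samples and randomized algorithms to use $\Omega(\epsilon^{-(1-\alpha)/(s+1)})$. All constants depend only on $s$.

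## 1 Introduction

Suppose that a function $f$ on $[0,1]$ can be accessed only by sampling, and that we want its integral with a guaranteed error of at most $\epsilon$. We are promised that $f$ has smoothness $s=k+\alpha$, where $k\ge0$ is an integer and $0<\alpha\le1$. That is, $f$ belongs to
$$F_s=\{f\in C^k[0,1] : |f^{(k)}(x)-f^{(k)}(y)|\le|x-y|^\alpha\text{ for all }x,y\}.$$
The class $F_1$ consists of Lipschitz functions. For an integer $r$, membership in $F_r$ is the hypothesis $|f^{(r)}|\le1$ of the textbook quadrature bounds. In the worst case, the problem takes $\Theta(\epsilon^{-1/s})$ samples deterministically and $\Theta(\epsilon^{-2/(2s+1)})$ with randomization [2, 8].

**The Adaptive Framework.** Many instances are far easier than the worst case. Following Baran, Demaine and Katz [3], we compare an algorithm on each instance with the best algorithm for that instance.

**Definition 1** *A deterministic algorithm is* correct *if its error is at most $\epsilon$ on every function in $F_s$. A randomized algorithm is* correct *if, on every function in $F_s$, this holds with probability at least $2/3$. Let $\mathrm{DOPT}(f,\epsilon)$ be the least number of samples that a correct deterministic algorithm uses on $f$. Let $\mathrm{ROPT}(f,\epsilon)$ be the infimum of the expected number of samples that a correct randomized algorithm uses on $f$.*

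The *competitive ratio* of a correct deterministic algorithm is the supremum, over $f\in F_s$, of its number of samples divided by $\mathrm{DOPT}(f,\epsilon)$. The algorithm is *instance-optimal* if this ratio is bounded independently of $\epsilon$.

**Related Work.** The closest work is [3], which treats $s=1$. It shows that the best competitive ratio is $\Theta(\log(1/\epsilon))$, attained by greedy bisection. It also gives an optimal randomized algorithm with cost $O(\mathrm{ROPT}^{4/3}+\mathrm{ROPT}\log(1/\epsilon))$. We borrow its notions of proof set and looseness, its method of estimating ROPT, and its idea of charging work to the separation of points of a reference set.

Gaillard, Gerchinovitz and de Montbrun [7] integrate and approximate monotone functions at the instance-optimal cost up to logarithmic factors. Instance-dependent bounds for certified Lipschitz optimization appear in [1, 14]. For approximating a convex curve in Hausdorff distance, Daskalakis, Diakonikolas and Yannakakis [6] show that every algorithm has ratio $\Omega(\log\log(1/\epsilon))$, so second-order structure alone does not make a constant ratio possible.

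For smooth integrands, there are guaranteed algorithms on cones of functions [5], certificates based on higher-order convexity [9], and asymptotic analyses of adaptive variance reduction [12]. We know of no earlier competitive analysis of integration on $F_s$ for any $s>1$.

**Our Results.** For fixed $s$ and $\epsilon\to0$, the best deterministic competitive ratio is as follows.

| Smoothness | Best ratio | Source |
|---|---|---|
| $0<s<1$ | $\Theta(1)$, as all instances are equally hard | Proposition 8 (elementary) |
| $s=1$ | $\Theta(\log(1/\epsilon))$ | [3] |
| $s=2,3,4,\dots$ | $\Theta(1)$ | Theorem 1 |
| non-integer $s>1$ | $\Omega(\epsilon^{-(1-\alpha)/s})$ and $O(\epsilon^{-1/s})$ | Theorem 4 and the worst-case bound |

The logarithm at $s=1$ is the price of a binary search for a small feature of $f$. For integers $r\ge2$, samples reveal at least two moments of $f^{(r)}$, and we use them to make a unit of progress with a constant number of samples. The logarithmic term also disappears from the randomized bound, which becomes $\Theta(\mathrm{ROPT}^{(2r+2)/(2r+1)})$ (Theorems 2 and 3).

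At non-integer $s>1$ the constraint is not local. A single well-placed point can certify a long interval, and that point can be hidden so that only exhaustive search finds it. Randomization does not remove the resulting polynomial gap (Theorem 5). We do not determine the exact exponent in the last row of the table, although the two exponents approach each other as $s$ decreases to an integer.

## 2 Problem Basics

Problem SMOOTH-INTEGRATION is the following:

| | |
|---|---|
| **Given:** | a black box for $f$, and $0<\epsilon\le1/2$ |
| **Such that:** | $f\in F_s$ |
| **Compute:** | a number within $\epsilon$ of $\int_0^1f(x)\,dx$ |

Other intervals and other known Hölder constants reduce to this case by scaling. A sample returns the exact value of $f$ at one point, and only samples are counted. Constants, including those in asymptotic notation, depend only on $s$.

Derivatives are not available directly, but they are cheap to approximate.

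**Proposition 1** *For $x\in[0,1]$ and $0<\delta\le1$, there are $k+1$ points, depending only on $x$ and $\delta$, whose samples determine $f(x),\dots,f^{(k)}(x)$ to within $\delta$.*

**Proof:** Take $k+1$ distinct points in an interval $I\subseteq[0,1]$ of length $\delta^{1/\alpha}$ that contains $x$. Let $Q$ be the interpolating polynomial of degree at most $k$. By Rolle's theorem, $(f-Q)^{(j)}$ has a zero in $I$ for each $j\le k$. Since $Q^{(k)}$ is constant, $|(f-Q)^{(k)}|\le\delta$ on $I$. Integrating from the zeros gives the same bound for $j=k-1,\dots,0$. □

We call these samples a *probe* at $x$ with accuracy $\delta$.

From here through Section 5, $s=r\ge2$ is an integer and $\varphi=f^{(r)}$, so $|\varphi|\le1$ almost everywhere. For an interval $J$ and $p\in L^1(J)$, put
$$S_J(p)=\int_J(|p|-p\varphi)\,dx=\int_J|p|\,|\varphi-\operatorname{sgn}p|\,dx .$$

**Definition 2** *A* test polynomial *has the form $\pm\prod_{i=1}^{r-1}(x-x_i)$ with all $x_i\in[0,1]$. The* looseness *$L(J)$ is the minimum of $S_J(p)$ over test polynomials $p$. The* area looseness *is $A(J)=|J|\,L(J)$.*

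For $r=1$, this formula for $L$ gives the looseness of [3].

**Proposition 2** *Looseness has the following properties.*

*(1) $A(J)$ is continuous in the endpoints of $J$, and $0\le A(J)\le2|J|^{r+1}$.*

*(2) If $J_1,\dots,J_m\subseteq J$ have disjoint interiors, then $\sum_iL(J_i)\le L(J)$. Hence $L$ and $A$ are monotone, and $m$ equal parts of $J$ have total area looseness at most $A(J)/m$.*

*(3) Probes at the endpoints of $J$ determine $\int_Jp\varphi$ to within $O(\delta)$ for every polynomial $p$ of degree less than $r$ with coefficients $O(1)$. In particular, they determine $S_J(p)$ for all test polynomials, and therefore $L(J)$, to within $O(\delta)$.*

**Proof:** For (1), continuity holds because the test polynomials form a compact family. The upper bound follows by choosing the roots in $J$. For (2), use a minimizer for $J$ on each $J_i$. For (3), integrate by parts $r$ times. □

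The next two propositions show that area looseness is, up to constants, the uncertainty in the integral over $J$. They use the classical duality of the Markov moment problem and of optimal recovery [10, 11].

**Proposition 3** *From probes at the endpoints of $J$, one can compute a function $g_J$ with $|f-g_J|\le L(J)+O(\delta)$ on $J$.*

**Proof:** Let $J=[a,b]$. Choose a test polynomial $p$ with $S_J(p)\le L(J)+O(\delta)$. For $y\in J$, let $G_y(x)=(y-x)_+^{r-1}$. Let $Q_y$ be its Hermite interpolant of degree at most $r-2$ at the roots of $p$.

The derivative $G_y^{(r-2)}$ is Lipschitz with constant $(r-1)!$, so the divided differences of $G_y$ of order $r-1$ have absolute value at most $1$. Those of lower order are $O(1)$. Newton's formula therefore shows that $|G_y-Q_y|\le|p|$ and that $Q_y$ has coefficients $O(1)$. By Taylor's formula,
$$f(y)=\sum_{j<r}\frac{f^{(j)}(a)}{j!}(y-a)^j+\frac1{(r-1)!}\int_J\Big(Q_y\varphi+(G_y-Q_y)\operatorname{sgn}p+(G_y-Q_y)(\varphi-\operatorname{sgn}p)\Big)dx .$$
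The last summand in the integral contributes at most $S_J(p)$ in absolute value. Everything else is known to within $O(\delta)$, and we let $g_J(y)$ be its computed value. □

**Proposition 4** *There is a constant $c_0>0$ with the following property. For each interval $J$, there are functions $\Delta_1,\Delta_2$ that vanish outside the interior of $J$ and satisfy $f+\Delta_i\in F_r$ and $\int(\Delta_1-\Delta_2)\ge c_0A(J)$. Such perturbations on intervals with disjoint interiors can be applied simultaneously.*

**Proof:** Both sides of the inequality scale as $|J|^{r+1}$, so assume $J=[0,1]$ and write $S=S_J$. For $\sigma=\pm1$, let $m_\sigma$ be the infimum of $S(\sigma P)$ over monic polynomials $P$ of degree $r$.

The functional $S$ is nonnegative and sublinear on $L^1$. On polynomials of degree at most $r$, it dominates the linear functional that multiplies the coefficient of $x^r$ by $\sigma m_\sigma$. By the Hahn–Banach theorem, this linear functional extends to one of the form $p\mapsto\int p\,\theta_\sigma$ that is dominated by $S$ on all of $L^1$. Domination means that $|\varphi+\theta_\sigma|\le1$ almost everywhere.

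Integrate $\theta_\sigma$ $r$ times starting from $0$. Since $\theta_\sigma$ is orthogonal to polynomials of degree less than $r$, the result and its first $r-1$ derivatives vanish at both endpoints. It is thus an admissible perturbation, whatever is done outside $J$. Its integral is $\int(1-x)^r\theta_\sigma/r!=(-1)^r\sigma m_\sigma/r!$. The integrals for the two signs differ by $(m_1+m_{-1})/r!$, so it remains to show that $m_1+m_{-1}=\Omega(L(J))$.

Let $P_1,P_2$ be monic of degree $r$, and put $p=P_1-P_2$. Then
$$\Sigma:=S(P_1)+S(-P_2)=\|P_1\|_1+\|P_2\|_1-\int p\varphi\ \ge\ S(p).$$
Let $c_1>0$ be the least $L^1$ norm of a monic polynomial of degree $r$. If $\|p\|_\infty\le c_1$, then $\Sigma\ge c_1\ge c_1L(J)/2$.

Otherwise, let $\zeta_1,\dots,\zeta_d$ be the complex roots of $p$, where $d\le r-1$. Let $x_i$ be the point of $[0,1]$ nearest to $\zeta_i$. For a suitable sign, the test polynomial $p^*=\pm x^{r-1-d}\prod_i(x-x_i)$ has the same sign as $p$ almost everywhere on $[0,1]$. For $x,y\in[0,1]$,
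$$|x-x_i|\,|y-\zeta_i|\le|x-x_i|\,(1+|x-\zeta_i|)\le2|x-\zeta_i| .$$
Multiplying over $i$ gives $|p^*(x)|\,\|p\|_\infty\le2^{r-1}|p(x)|$. Hence $\Sigma\ge S(p)\ge2^{1-r}c_1S(p^*)\ge2^{1-r}c_1L(J)$. □

## 3 Proof Sets

A finite set $P$ is a *proof set* for $(f,\epsilon)$ if the integrals of all functions in $F_s$ that agree with $f$ on $P$ lie in an interval of length $2\epsilon$. As observed in [3], DOPT is the least size of a proof set. Indeed, a correct algorithm cannot stop until its samples form one. Conversely, a tailored algorithm can sample $P$ and resort to a worst-case method only if it sees a value that disagrees with $f$.

The randomized counterpart is the following argument from [3]. Like the preceding paragraph, it applies to every $s$.

**Proposition 5** *Suppose $g_1,g_2\in F_s$ agree with $f$ outside an interval $I$, and their integrals differ by more than $2\epsilon$. Then a correct randomized algorithm run on $f$ samples in $I$ with probability at least $1/3$. In particular, $\mathrm{ROPT}\ge1/3$ and $\mathrm{DOPT}\ge1$.*

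**Proof:** Use the same random choices on all three functions. If the run on $f$ avoids $I$, the three runs coincide, and the output is wrong for $g_1$ or for $g_2$. This has probability at most $2/3$. For the last assertion, take $I=[0,1]$ and the functions $f\pm2\epsilon$. □

For $\tau>0$, let $N(\tau)$ be the least number of intervals in a partition of $[0,1]$ in which every interval has area looseness at most $\tau$. We first bound the growth of $N$, in the spirit of [4] and [3, Proposition 9]. We then relate $N$ to both benchmarks.

**Proposition 6** *For every integer $m\ge1$, $N(\tau/m^{r+1})=O(mN(\tau))$.*

**Proof:** Suppose $A(J)\le\tau$, and let $p$ attain $L(J)$. Cut $J$ at the roots of $p$, then halve each piece. Up to translation and reflection, each of the at most $2r$ pieces is an interval $[0,\ell]$ on which $p$ has constant sign $\sigma$ and $|p(x)|\ge x^{r-1}$. The measure $x^{r-1}(1-\sigma\varphi)\,dx$ thus has mass at most $L(J)$ on the piece.

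Cut the piece into $m$ parts of equal mass, and also at the points $y_i=\ell(i/m)^r$. Consider a resulting interval $I\subseteq[y_{i-1},y_i]$ with left endpoint $y$. We have $|I|\le r\ell i^{r-1}/m^r$, and $x-y\le(r/i)x$ on $I$. The test polynomial $\sigma(x-y)^{r-1}$ gives $L(I)\le(r/i)^{r-1}L(J)/m$. Hence $A(I)\le r^r\tau/m^{r+1}$. Replacing $m$ by $rm$ completes the proof. □

In particular, changing $\tau$ by a constant factor changes $N(\tau)$ by at most a constant factor.

**Proposition 7** *(1) If $n\ge\mathrm{DOPT}(f,\epsilon)$, then $N(\epsilon/n)=O(n)$.*

*(2) $\mathrm{ROPT}(f,\epsilon)=\Theta(N(\epsilon))$.*

**Proof:** (1) A smallest proof set cuts $[0,1]$ into at most $n+1$ intervals. By Proposition 4, their total area looseness is at most $2\epsilon/c_0$. Cut each such $J$ into $1+\lfloor nA(J)/\epsilon\rfloor$ equal parts, and apply Proposition 2 (2).

(2) We follow Lemmas 1 and 5 of [3]. Put $\tau=3\epsilon/c_0$. By continuity, we can remove intervals of area looseness exactly $\tau$ from left to right until the remainder has area looseness at most $\tau$. At least $N(\tau)-1$ intervals are removed. By Propositions 4 and 5, a correct algorithm samples the interior of each with probability at least $1/3$. So $\mathrm{ROPT}\ge\max(1,N(\tau)-1)/3=\Omega(N(\epsilon))$.

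For the upper bound, fix a partition attaining $N(\epsilon/6)$. On input $g$, the tailored algorithm probes all endpoints and takes one independent uniform sample in each interval. If every value agrees with $f$, it outputs $\int f$. Otherwise it runs a deterministic worst-case method. Its cost on $f$ is $O(N(\epsilon))$.

Suppose $g$ agrees with $f$ on the probes. By Propositions 2 (3) and 3, $|g-f|\le2L(J)+O(\delta)$ on each interval $J$. Let $\pi_J$ be the fraction of $J$ on which $g\ne f$. For small $\delta$ we get $\int_J|g-f|\le\pi_J\epsilon/2$. If $\int f$ is a wrong answer for $g$, then $\sum_J\pi_J>2$. The random samples then miss every disagreement with probability at most $e^{-2}<1/3$. □

## 4 Deterministic Algorithm and Analysis

Fix $0<\tau\le1$, and put $K=2^{r+3}$. Our goal is to find a partition into intervals of area looseness $O(\tau)$ with only $O(N(\tau))$ samples.

All probes in this section have accuracy a small constant times $\tau$. To *estimate* a quantity $Q$ is to compute a number $\hat Q$ with $Q<\hat Q\le Q+\tau$. By Proposition 2 (3), each estimate below costs $O(1)$ samples. A cut that falls outside the interval being processed is ignored.

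**Definition 3** *A* core *of $J=[a,b]$ is an interval $[u,v]$ with $a<u\le v<b$ such that, for some signs $\sigma_1,\sigma_2$,*
$$(u-a)\int_a^u\min(x-a,u-x)^{r-1}(1-\sigma_1\varphi)\,dx\le\tau,\tag{1}$$
$$(b-v)\int_v^b\min(x-v,b-x)^{r-1}(1-\sigma_2\varphi)\,dx\le\tau.\tag{2}$$

Informally, all the difficulty of $J$ lies in its core. Bisection can spend logarithmically many steps approaching a short core. We will instead make $O(1)$ cuts, without knowing the core, so that any piece whose interior still contains the core has small area looseness.

The first procedure handles a core close to an endpoint of $J$. It reads the distance to the core from a ratio of two moments. The lower moment must be truncated, because (1) permits mass very near $a$ that would distort it.

**Procedure** FIND-SCALE$([a,b])$:

**1.** Cut $[a,b]$ into four parts of length $\ell=(b-a)/4$.

**2.** For each $\sigma=\pm1$, with $d\mu=(1-\sigma\varphi)\,dx$:

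&emsp;**3.** Estimate $\Lambda=\int_a^{a+\ell}(x-a)^{r-1}d\mu$. Put $h=\tau/\hat\Lambda$, and cut at $a+Kh$.

&emsp;**4.** If $h<\ell$, estimate $M=\int_{a+h}^{a+\ell}(x-a)^{r-2}d\mu$, put $t=\hat\Lambda/\hat M$, and cut at $a+2^jt$ for all integers $-3\le j\le r+3$.

**5.** Perform the mirror image of steps 2–4 from the endpoint $b$.

**Lemma 1** *Let $[u,v]$ be a core of $[a,b]$. Let $W$ be a piece produced by* FIND-SCALE *whose interior contains $[u,v]$. Then $A(W)\le K\tau$ or $|W|\le\operatorname{dist}(W,\{a,b\})$.*

**Proof:** If $W$ lies in one of the two middle quarters, the second conclusion holds. By symmetry and translation, assume $a=0$ and $W\subseteq[0,\ell]$. Consider the round with $\sigma=\sigma_2$.

The test polynomial $\sigma x^{r-1}$ shows that $L(W)\le\Lambda$. If $\ell\Lambda\le K\tau$, we are done. If $u\le Kh$, the cut in step 3 forces $W\subseteq[0,Kh]$, and then $A(W)\le Kh\Lambda\le K\tau$. So assume
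$$\Lambda>K\tau/\ell\qquad\text{and}\qquad u>Kh .$$
Then step 4 is executed. Also $\hat\Lambda\le2\Lambda$, so $\tau\le2h\Lambda$.

We claim that
$$Z:=\int_0^{u/2}x^{r-2}\min(x/h,1)\,d\mu\ \le\ 2^{r+1}\Lambda/u.\tag{3}$$
If $\sigma_1=\sigma$, then (1) gives $Z\le\tau/(hu)\le2\Lambda/u$.

If $\sigma_1=-\sigma$, the densities $1-\sigma_1\varphi$ and $1-\sigma\varphi$ add up to $2$. On $[u/4,3u/4]$, the weights in (1) and in $\Lambda$ are both at least $(u/4)^{r-1}$. Adding the two integrals gives
$$u\,(u/4)^{r-1}\le\tau/u+\Lambda\le2\Lambda .$$
Since $\mu$ has density at most $2$, we get $Z\le2(u/2)^{r-1}\le2^{r+1}\Lambda/u$. This proves (3).

We next locate the bulk of $\Lambda$. The contribution of $[0,h]$ is at most $hZ\le\Lambda/4$. By (2), $\int_v^\ell(x-v)^{r-1}d\mu\le\tau/\ell$, so the contribution of $x\ge2v$ is at most $2^{r-1}\tau/\ell\le\Lambda/16$. At least half of $\Lambda$ therefore comes from $h\le x\le2v$. This gives the first inequality in
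$$\frac{\Lambda}{4v}\ \le\ M\ \le\ Z+\frac{2\Lambda}{u}\ \le\ \frac{2^{r+2}\Lambda}{u}.$$
The second comes from dividing the integral $M$ at $u/2$, and the third from (3).

As $v\le1/4$, we have $M\ge\Lambda>\tau$, and so $\hat M\le2M$. Thus
$$u/K\ \le\ \Lambda/(2M)\ \le\ t\ \le\ 2\Lambda/M\ \le\ 8v .$$
The left endpoint of $W$ is therefore less than $2^{r+3}t$, and its right endpoint is greater than $2^{-3}t$. None of the points $2^jt$ of step 4 is interior to $W$. Hence $W\subseteq[2^jt,2^{j+1}t]$ for some $j$, which gives $|W|\le\operatorname{dist}(W,a)$. Finally, $|W|\le\ell\le\operatorname{dist}(W,b)$. □

The second procedure works on a piece $W=[w_1,w_2]$. For signs $\sigma_1,\sigma_2$, an integer $q\ge0$ and a point $z\in W$, define
$$B^-_q(z)=\int_{w_1}^z(z-x)^q(1-\sigma_1\varphi)\,dx,\qquad B^+_q(z)=\int_z^{w_2}(x-z)^q(1-\sigma_2\varphi)\,dx .$$
If $(-1)^q=-\sigma_1\sigma_2$, their difference is
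$$B_q^-(z)-B_q^+(z)=\frac{(z-w_1)^{q+1}-(w_2-z)^{q+1}}{q+1}+\sigma_2\int_W(x-z)^q\varphi\,dx .$$
When $q<r$, probes at $w_1$ and $w_2$ determine this difference to within $\tau/2$ for all $z\in W$ at once. The difference is nonpositive at $w_1$ and nonnegative at $w_2$, so it has a zero. By minimizing the absolute value of the computed difference, we can therefore carry out step 3 below with just these two probes.

**Procedure** FIND-PIVOT$(W)$:

**1.** For each of the four pairs of signs $(\sigma_1,\sigma_2)$:

&emsp;**2.** Choose $q\in\{r-2,r-1\}$ with $(-1)^q=-\sigma_1\sigma_2$.

&emsp;**3.** Find $z\in W$ with $|B_q^-(z)-B_q^+(z)|\le\tau$.

&emsp;**4.** Estimate $\Lambda=B^-_{r-1}(z)+B^+_{r-1}(z)$. Cut at $z$ and at $z\pm4\tau/\hat\Lambda$.

For $r=2$ and equal signs, the exact balance point is where the endpoint tangents of the convex function $x^2/2-\sigma_1f$ cross. This is the maximum error rule of the Sandwich algorithm [13]. For $r=1$ and equal signs, step 2 would call for $q=-1$, so the method does not apply in the setting of [3].

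**Lemma 2** *Let $[u,v]$ be a core of $[a,b]$, and let $W\subseteq[a,b]$ satisfy $|W|\le\operatorname{dist}(W,\{a,b\})$. If $V$ is a piece produced by* FIND-PIVOT$(W)$ *whose interior contains $[u,v]$, then $A(V)\le4\tau$.*

**Proof:** Consider the round that uses the signs of the core. The point $z$ is not interior to $V$, so by symmetry assume $z<u$ and $V\subseteq[z,w_2]$. Put $R=B^+_{r-1}(z)$, so that $L(V)\le R$.

For $x\in[w_1,u]$, we have $x-a\ge|W|\ge u-x$. Hence (1) gives
$$B^-_{r-1}(z)\le B^-_{r-1}(u)\le\tau/|W| .$$
If $q=r-1$, then $R\le\tau/|W|+\tau$, and so $A(V)\le2\tau$.

If $q=r-2$, put $d=u-z$, and note that $0<d\le|W|\le1$. For $x\le z$ we have $d\,(z-x)^{r-2}\le(u-x)^{r-1}$. Therefore $B^-_{r-2}(z)\le\tau/(d|W|)$, and
$$R\le|W|\,B^+_{r-2}(z)\le|W|\big(B^-_{r-2}(z)+\tau\big)\le2\tau/d .$$
It follows that $\hat\Lambda\le\tau/|W|+2\tau/d+\tau\le4\tau/d$. In other words, $u\le z+4\tau/\hat\Lambda$. The cuts in step 4 now force $V\subseteq[z,z+4\tau/\hat\Lambda]$, so $A(V)\le4\tau R/\hat\Lambda\le4\tau$. □

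**Procedure** PARTITION$(\tau)$:

**1.** Begin with the single interval $[0,1]$. Estimate the area looseness of each interval when it is created.

**2.** While some current interval $J$ has $\hat A(J)>(K+1)\tau$:

&emsp;**3.** Run FIND-SCALE$(J)$, and run FIND-PIVOT on each of its pieces. Replace $J$ by all the resulting pieces.

**4.** Return the current intervals.

**Lemma 3** PARTITION$(\tau)$ *uses $O(N(\tau))$ samples. It returns $O(N(\tau))$ intervals, each of area looseness at most $(K+1)\tau$.*

**Proof:** The bound on area looseness follows from step 2. Each execution of step 3 takes $O(1)$ samples and creates $O(1)$ intervals, so it suffices to count executions.

Fix a partition attaining $N(\tau)$, and a minimizing test polynomial $p_I$ for each of its intervals $I$. Let $X$ consist of all endpoints of these intervals and all roots of these polynomials. Then $|X|\le rN(\tau)+1$. Write $X(J)$ for the set of points of $X$ interior to $J$.

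Suppose step 3 is applied to $J=[a,b]$. Then $A(J)>K\tau$, so $X(J)$ is nonempty by monotonicity. Let $u$ and $v$ be its least and greatest points. The interval $[a,u]$ lies within a single $I$, and $p_I$ has no root in $(a,u)$. On $(a,u)$, therefore, $p_I$ has constant sign and $|p_I(x)|\ge\min(x-a,u-x)^{r-1}$. Since $A(I)\le\tau$, inequality (1) holds. Inequality (2) holds in the same way, so $[u,v]$ is a core.

By Lemmas 1 and 2 and monotonicity, any resulting piece $V$ with $X(V)=X(J)$ has $A(V)\le K\tau$. Step 3 is never applied to such a piece. Consequently, over all executions of step 3, the sets $X(J)$ are distinct and nonempty, and any two are nested or disjoint. A family of this kind has fewer than $2|X|$ members. □

By Lemma 3 and Proposition 7 (1), there is a constant $C$ such that PARTITION$(\epsilon/n)$ uses at most $Cn$ samples and creates at most $Cn$ intervals whenever $n\ge\mathrm{DOPT}$.

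**Algorithm** SMOOTH-INTEGRATE:

**1.** For $n=1,2,4,\dots$, run PARTITION$(\epsilon/n)$, abandoning the run if it exceeds $Cn$ samples or $Cn$ intervals. Stop at the first completed run.

**2.** Cut each returned interval into $\lceil2C(K+1)\rceil$ equal parts, and probe all their endpoints.

**3.** Output $\sum_J\int_Jg_J$, summed over these parts.

**Theorem 1** *For every integer $r\ge2$,* SMOOTH-INTEGRATE *is correct on $F_r$ and uses $O(\mathrm{DOPT}(f,\epsilon))$ samples on every instance.*

**Proof:** A completed run has total area looseness at most $C(K+1)\epsilon$. Step 2 reduces this to at most $\epsilon/2$. By Proposition 3, $\sum_J\int_J|f-g_J|\le\epsilon/2+O(\delta)$, which is at most $\epsilon$ for small $\delta$.

Step 1 stops at some $n<2\,\mathrm{DOPT}$, and its costs form a geometric series. Step 2 costs $O(n)$ more samples. □

## 5 Randomized Algorithm and Matching Lower Bound

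As in [3], we partition deterministically and then apply Monte Carlo sampling to the remaining error. Below, $C'$ is a sufficiently large constant.

**Algorithm** SMOOTH-MC-INTEGRATE:

**1.** Run PARTITION$(\epsilon)$, and let $n$ be the number of intervals returned.

**2.** Put $m=\lceil C'n^{1/(2r+1)}\rceil$ and $\tau=\epsilon/m^{r+1}$. Run PARTITION$(\tau)$.

**3.** In each interval $J$ returned by step 2, sample an independent uniform point $x_J$.

**4.** Output $\sum_J\big(\int_Jg_J+|J|\,(f(x_J)-g_J(x_J))\big)$.

**Theorem 2** *For every integer $r\ge2$,* SMOOTH-MC-INTEGRATE *is correct on $F_r$ and always uses $O(\mathrm{ROPT}(f,\epsilon)^{(2r+2)/(2r+1)})$ samples.*

**Proof:** Lemma 3 gives $N((K+1)\epsilon)\le n=O(N(\epsilon))$. Hence $n=\Theta(N(\epsilon))=\Theta(\mathrm{ROPT})$ by Propositions 6 and 7. By Proposition 6 and Lemma 3, step 2 uses $O(mn)$ samples and returns $O(mn)$ intervals, with constants independent of $C'$. This proves the bound on samples.

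The output is unbiased. By Proposition 3, each term $|J|(f(x_J)-g_J(x_J))$ is $O(\tau)$. The variance is therefore $O(mn\tau^2)=O(n\epsilon^2/m^{2r+1})$, which is at most $\epsilon^2/3$ for large $C'$. Chebyshev's inequality gives correctness. □

All our lower bound constructions use one fixed function $\psi$ on $\mathbb R$. It is infinitely differentiable, nonnegative, not identically zero and supported in $[0,1]$, and it satisfies $|\psi^{(k+1)}|\le1$. In this section, $k+1=r$.

By Propositions 2 (1) and 7 (2), ROPT is always $O(\epsilon^{-1/(r+1)})$. The next theorem shows that Theorem 2 is tight throughout this range. Its proof applies Bakhvalov's random-sign argument [2] to part of the domain.

**Theorem 3** *Let $r\ge2$ and $1\le n\le\epsilon^{-1/(r+1)}$ be integers. For every correct randomized algorithm, there is an $f\in F_r$ with $\mathrm{ROPT}(f,\epsilon)=O(n)$ on which it uses $\Omega(n^{(2r+2)/(2r+1)})$ samples in expectation.*

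**Proof:** Let $m=\lfloor cn^{(2r+2)/(2r+1)}\rfloor$ for a small constant $c$. We may assume $m\ge100$, since otherwise $n=O(1)$, and Proposition 5 applied to $x^r/r!$ suffices. Put $\ell=n\epsilon^{1/(r+1)}$ and $h=\ell/m$. For independent uniform signs $\xi_i$, let
$$f(x)=\frac{(x-\ell)_+^r}{r!}+\sum_{i=0}^{m-1}\xi_i\,h^r\psi(x/h-i).$$
Then $f\in F_r$ and $A([\ell,1])=0$. Cutting $[0,\ell]$ into $n$ equal parts shows that $N(2\epsilon)\le n+1$, so $\mathrm{ROPT}=O(n)$.

Each term of the sum has integral $\pm\beta$, where $\beta=\epsilon(n/m)^{r+1}\int\psi$. For small $c$, we have $\beta\sqrt m\ge20\epsilon$.

Suppose the expected number of samples, averaged over the signs, is at most $m/20$. With probability at least $9/10$, at most $m/2$ samples are taken. Conditioned on such a run, at least $m/2$ signs remain independent and uniform. Their sum takes any one value with probability at most $\sqrt{2/m}$, and the output is correct for at most $1+\epsilon/\beta$ values. The success probability is thus at most
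$$1/10+(1+\sqrt m/20)\sqrt{2/m}<2/3,$$
a contradiction. □

## 6 Lower Bounds for Fractional Smoothness

Now let $s=k+\alpha$ with $0<\alpha<1$, and put $\gamma=2-2^\alpha\in(0,1)$. We use the inequality
$$a^\alpha+t^\alpha-(a+t)^\alpha\ \ge\ \gamma\min(a,t)^\alpha\qquad(a,t\ge0).\tag{4}$$
It holds with equality when $a=t$, and its left side is nondecreasing in each variable. We first dispose of the case $k=0$, in which there are no easy instances.

**Proposition 8** *If $0<s<1$, then $\mathrm{DOPT}(f,\epsilon)=\Theta(\epsilon^{-1/s})$ for every $f\in F_s$. The composite midpoint rule is therefore instance-optimal.*

**Proof:** The midpoint rule gives the upper bound. For a proof set $P$, the functions $\min_{y\in P}(f(y)+|x-y|^s)$ and $\max_{y\in P}(f(y)-|x-y|^s)$ lie in $F_s$ and agree with $f$ on $P$. By (4), the first exceeds the second by at least $\gamma\operatorname{dist}(x,P)^s$. This distance is at least $1/(4|P|)$ on at least half of $[0,1]$. So $2\epsilon\ge\gamma(4|P|)^{-s}/2$. □

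For the rest of the section, $k\ge1$. Probes now reveal integrals of $f^{(k)}$, and this creates easy instances. Suppose $f^{(k)}(y)=0$, so that $f^{(k)}(x)\le|x-y|^\alpha$ everywhere. If the integral of $f^{(k)}$ nearly equals that of this upper bound, then $f^{(k)}$ is nearly determined. We hide the point $y$ at the tip of a narrow needle.

Let $n$ and $T$ be positive integers, with $\epsilon n^s$ below a sufficiently small constant. Let $\kappa=-\min\psi^{(k)}$. This is positive because $\psi^{(k)}$ is nonzero and has integral zero. Also $\kappa\le\|\psi^{(k)}\|_\infty\le1/2$. Define
$$\rho=\frac{\epsilon n^{s-1}}7,\qquad w=\frac{\rho}{2T},\qquad h=\frac1{16nT},\qquad\eta=\kappa w^\alpha .$$
Since $n\rho$ is small, we may assume that $\rho\le1/(8n)$, which gives $w\le h$, and that $(4n)^{-\alpha}+\rho^\alpha\le(2n)^{-\alpha}$.

Divide $[0,1]$ into $n$ equal *cells*. The *plateau* of a cell is the interval of length $\rho$ with the same center. Let $D(x)$ be the distance from $x$ to the nearest plateau, and fix a function $f_0$ with
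$$f_0^{(k)}(x)=\max(\eta,D(x)^\alpha).$$
We modify $f_0$ by adding functions of two kinds.

* Divide each plateau into $2T$ open *needle slots* of length $w$. The *needle* in the slot $(y,y+w)$ is $w^s\psi((x-y)/w)$.
* In the cell with center $z$, divide $[z+\frac1{8n},z+\frac1{4n}]$ into $2T$ open *bump slots* of length $h$. A *bump* in the slot $(y,y+h)$ is $\pm\gamma\eta h^k\psi((x-y)/h)$.

A needle lowers the $k$th derivative to exactly $0$ at some point, which we call its *tip*. Because the needle itself vanishes outside its slot, samples elsewhere reveal nothing about it.

**Lemma 4** *Let $f$ be obtained from $f_0$ by adding needles and bumps, at most one per slot. If no cell contains both a needle and a bump, then $f\in F_s$.*

**Proof:** Write $f^{(k)}=f_0^{(k)}+\nu+\beta$, where $\nu$ comes from the needles and $\beta$ from the bumps. A signed sum of translates of $\psi^{(k)}$ with non-overlapping supports changes by at most $\min(t,1)$ over a distance $t$. So over a distance $t$, the function $\nu$ changes by at most $w^\alpha\min(t/w,1)\le t^\alpha$. As $\eta\le h^\alpha$, the function $\beta$ changes by at most
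$$\gamma\eta\min(t/h,1)\le\gamma\min(t^\alpha,\eta).$$

Consider two points at distance $t$. There are three cases.

Suppose neither point lies in a slot that holds a bump. On the plateaus, $D=0$ and $\eta+\nu\ge0$, while off them $\nu=0$. Hence $f_0^{(k)}+\nu=\max(\eta+\nu,D^\alpha)$. This is a maximum of two functions that satisfy the Hölder condition, so it satisfies the condition too.

Suppose neither point lies in a slot that holds a needle. Put $a=\eta^{1/\alpha}$, so that $f_0^{(k)}=\max(a,D)^\alpha$. By concavity and (4), this function changes by at most
$$(a+t)^\alpha-a^\alpha\le t^\alpha-\gamma\min(t^\alpha,\eta).$$
Adding the change in $\beta$ gives at most $t^\alpha$.

In the remaining case, one point lies in a needle and the other in a bump. They are in different cells, so $t\ge1/(2n)$. Both values of $f^{(k)}$ lie in $[0,(4n)^{-\alpha}+w^\alpha]$, so they differ by at most $(2n)^{-\alpha}\le t^\alpha$. □

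**Lemma 5** *If $f$ is $f_0$ with one needle in every cell and no bumps, then $\mathrm{DOPT}(f,\epsilon)\le(k+1)(2n+1)$.*

**Proof:** Probe the $n+1$ cell endpoints and the $n$ tips with accuracy $\delta$. Let $g\in F_s$ agree with $f$ on these samples. At each probed point, the derivatives of $f$ and $g$ of orders $0,\dots,k$ differ by at most $2\delta$.

Consider a cell $I$ with tip $y$. Both $f^{(k)}$ and $g^{(k)}$ are bounded above by $U(x)=2\delta+|x-y|^\alpha$. On $I$ we have $f^{(k)}\ge D^\alpha$ and $|x-y|\le D(x)+\rho$. Hence
$$\int_I(U-f^{(k)})\le2\delta+\int_I\big((D+\rho)^\alpha-D^\alpha\big)\le2\delta+3\rho n^{-\alpha}.$$
For the last step, the plateau contributes $\rho^{1+\alpha}\le\rho n^{-\alpha}$. Each of the two remaining parts of $I$, of length $\ell<1/(2n)$, contributes at most $\int_\ell^{\ell+\rho}t^\alpha dt\le\rho n^{-\alpha}$.

Since $k\ge1$, the integrals of $f^{(k)}$ and $g^{(k)}$ over $I$ are increments of $(k-1)$st derivatives. They therefore differ by at most $4\delta$. It follows that
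$$\int_I|g^{(k)}-f^{(k)}|\le\int_I(U-g^{(k)})+\int_I(U-f^{(k)})\le6\rho n^{-\alpha}+O(\delta).$$
Taylor's formula at the left endpoint of $I$ now gives, throughout $I$,
$$|g-f|\le n^{1-k}\cdot6\rho n^{-\alpha}+O(\delta)=6\epsilon/7+O(\delta).$$
For small $\delta$ this is at most $\epsilon$, so the samples form a proof set. □

In a typical cell, an algorithm must thus either find the needle or rule out the bumps. Balancing these two tasks gives a weighted geometric mean of the instance difficulty $n$ and the worst-case cost $\epsilon^{-1/s}$.

**Theorem 4** *Let $s>1$ be a non-integer with fractional part $\alpha$. There is a constant $c>0$ such that the following holds for every integer $1\le n\le c\,\epsilon^{-1/s}$. For every correct deterministic algorithm, there is an $f\in F_s$ with $\mathrm{DOPT}(f,\epsilon)=O(n)$ on which it uses*
$$\Omega\big(n^\alpha\epsilon^{-(1-\alpha)/s}\big)$$
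*samples. In particular, its competitive ratio is $\Omega(\epsilon^{-(1-\alpha)/s})$.*

**Proof:** A positive bump has integral $b=\gamma\eta h^{k+1}\int\psi$. Substituting the parameters gives
$$\tfrac12nTb=c_2\,\epsilon\,(\epsilon n^s)^{\alpha-1}T^{-s}$$
for a constant $c_2>0$. Choose $c_3>0$ with $c_3^s<c_2$, and put $T=\lfloor c_3(\epsilon n^s)^{-(1-\alpha)/s}\rfloor$. For small $c$, the construction applies, $T\ge1$, and $nTb/2>\epsilon$.

An adversary begins with $f_0$ and answers according to its current function. When the algorithm requests its $T$th sample in the interior of a cell, the adversary first adds a needle in a previously unsampled needle slot of that cell. This leaves all earlier answers valid. The function changes at most $n$ times and stays in $F_s$, so the algorithm halts. Let $g$ be the function at that time.

Call a cell *light* if its interior received fewer than $T$ samples. A light cell has no needle and has at least $T$ unsampled bump slots. Suppose at least $n/2$ cells are light. Fill all their unsampled bump slots with positive bumps, or fill them all with negative bumps. By Lemma 4, both resulting functions lie in $F_s$. Both agree with $g$ on the samples, and their integrals differ by at least $nTb>2\epsilon$. This contradicts correctness.

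The algorithm therefore took at least $nT/2=\Omega(n^\alpha\epsilon^{-(1-\alpha)/s})$ samples. Obtain $f$ from $g$ by adding a needle in an unsampled needle slot of each light cell. The algorithm has the same run on $f$, and $\mathrm{DOPT}(f,\epsilon)=O(n)$ by Lemma 5. Taking $n=1$ gives the bound on the ratio. □

**Theorem 5** *Let $s>1$ be a non-integer with fractional part $\alpha$, and let $\epsilon$ be sufficiently small. For every correct randomized algorithm, there is an $f\in F_s$ with $\mathrm{ROPT}(f,\epsilon)\le\mathrm{DOPT}(f,\epsilon)\le3\lceil s\rceil$ on which it uses $\Omega(\epsilon^{-(1-\alpha)/(s+1)})$ samples in expectation.*

**Proof:** Use the construction with $n=1$. One positive bump has integral $\Theta(\epsilon^\alpha T^{-s-1})$. This exceeds $\epsilon$ if $T=\lfloor c_4\epsilon^{-(1-\alpha)/(s+1)}\rfloor$ with $c_4$ small.

Run the algorithm on $f_0$, and let $Y\le2T$ be the number of bump slots that it samples. By Lemma 4 and Proposition 5, each bump slot is sampled with probability at least $1/3$. Thus $E[Y]\ge2T/3$, which implies $\Pr[Y\ge T/3]\ge1/5$.

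Now obtain $f$ by adding to $f_0$ a needle in a uniformly random needle slot, independent of the algorithm's random choices. Whenever $Y\ge T/3$, the run on $f_0$ has at least $\lceil T/3\rceil$ samples. Its first $\lceil T/3\rceil$ samples miss at least half of the $2T$ needle slots. So with probability at least $1/10$, the run on $f$ begins with these same $\lceil T/3\rceil$ samples.

For some position of the needle, the expected cost is therefore at least $T/30$. Lemma 5 gives $\mathrm{DOPT}(f,\epsilon)\le3(k+1)=3\lceil s\rceil$. □

## 7 Conclusion

Among the classes $F_s$, only the Lipschitz class has a logarithmic deterministic competitive ratio. At every larger integer order the ratio is constant, and the optimal randomized bound has no logarithmic term. At every non-integer order above one, both deterministic and randomized algorithms lose a power of $1/\epsilon$ on some instance with a proof set of constant size.

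The exact power remains open. For deterministic algorithms it lies between $(1-\alpha)/s$ and $1/s$. We have also made no attempt to optimize the constant in Theorem 1, and it would be interesting to know how it must grow with $r$.
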